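\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\it #1}\ }

\title{Consistency of predictive recursion for ergodic observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive recursion is a one-pass stochastic approximation algorithm for estimating a mixing distribution. Guha and Roy proved its consistency for observations whose dependence decays geometrically. We show that for many standard kernels no decay of dependence is needed. With weights $1/(n+1)$, the algorithm is strongly consistent for every stationary ergodic process when the parameter is scalar and the kernel is analytic, as in normal location and Poisson mixtures over a compact set. The same holds for finite parameter or sample spaces, and for the multivariate normal kernel when the true mixing distribution has finitely many atoms. Weights $(n+1)^{-\alpha}$ with $0<\alpha<1$ give consistency in probability. Some restriction on the kernel is necessary: we construct a bounded continuous kernel and an ergodic process for which the algorithm is inconsistent. The running average of the iterates, however, is consistent without any smoothness beyond continuity.
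\end{abstract}

\section{Introduction}

Stochastic approximation, which goes back to Robbins and Monro \cite{RM}, solves an equation from noisy evaluations by making a small correction after each observation. One of its statistical uses is the estimation of the distribution $F$ in a mixture density
\begin{equation}
m_F(x)=\int_\Theta p(x|\theta)\,F(d\theta),
\end{equation}
where the kernel $p(\cdot|\theta)$ is a known density with respect to a measure $\nu$ on a space $\chi$. The predictive recursion (PR) algorithm \cite{NZ,N} starts from a guess $F_0$, takes weights $w_n\in(0,1)$, and on seeing $X_n$ sets
\begin{equation}\label{pr}
F_n(d\theta)=(1-w_n)F_{n-1}(d\theta)+w_n\frac{p(X_n|\theta)F_{n-1}(d\theta)}{m_{F_{n-1}}(X_n)} .
\end{equation}

For independent observations, consistency was proved by Ghosh and Tokdar \cite{GT} for finite $\Theta$ and by Tokdar, Martin and Ghosh \cite{TMG} for compact $\Theta$. Martin and Tokdar \cite{MT} treated misspecification and rates, and Dixit and Martin \cite{DM} weakened the assumptions on the kernel. Recent work relates PR to gradient flows \cite{Fl} and to empirical Bayes procedures \cite{FF}.

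The closest work to ours is that of Guha and Roy \cite{GR}, who allow dependence. They assume that the $X_i$ have a common density $m$ and that the conditional density $m_{i,n}$ of $X_{i+n}$ given $X_1,\dots,X_i$ satisfies
\begin{equation}\label{geo}
\sup_i E\int\Big(\frac{m_{i,n}}{m}-1\Big)^2m\,d\nu\le c_0^2\rho^{2n},\qquad 0<\rho<1 .
\end{equation}
Their Theorem 3.1 gives strong consistency for finite $\Theta$. Their Theorem 3.2 gives it for compact $\Theta$, under a moment condition which, as they note, fails for the normal kernel. They treat sequences with a finite range of dependence separately. Condition \eqref{geo} excludes long memory and data generated by deterministic dynamics. Laruelle and Pag\`es \cite{LP} study stochastic approximation for such inputs, but in finite dimensions and with a rate in the law of large numbers.

The main result of this paper is that \eqref{geo} can be replaced by ergodicity alone for a class of kernels that includes the univariate normal and Poisson kernels, with an arbitrary mixing distribution on a compact set. To our knowledge this is the first consistency theorem for nonparametric PR with no quantitative assumption on the dependence. We also show that the statement is false for general continuous kernels.

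Section 2 sets up the notation and explains where the earlier arguments stop. Section 3 contains the consistency theorems and examples, and Section 4 contains the counterexamples. Section 5 is a discussion, and the remaining proofs are in the Appendix.

\section{Preliminaries and revisiting the weakly dependent case}

Let $\Theta\subset\R^d$ be compact and let $\cP$ be the set of probability measures on $\Theta$, which is compact in the weak topology. The observations have a common law $M$ with density $m$, not necessarily a mixture. We write $Mh=\int h\,dM$, and $\|\cdot\|$ is the supremum norm on $\Theta$. The constant $C$ may change from line to line. We assume the following throughout.

\begin{itemize}
\item[B1.] $1>w_1\ge w_2\ge\cdots$, $w_n\to0$, and $t_n=\sum_{i=1}^nw_i\to\infty$.
\item[B2.] $F_0$ has support $\Theta$. For each $x$ the map $\theta\mapsto p(x|\theta)$ is positive and continuous, and
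\[
R(x)=\frac{\max_\Theta p(x|\cdot)}{\min_\Theta p(x|\cdot)}\qquad\text{satisfies}\qquad \bar R=MR<\infty .
\]
\end{itemize}

For $G,H\in\cP$ define
\begin{align*}
K(G)&=\max_{G'\in\cP}\int\log\frac{m_{G'}}{m_G}\,dM,\\
D_G(\theta)&=\int\frac{p(x|\theta)}{m_G(x)}\,M(dx)-1,\\
\Gamma(H,G)&=\int\Big(\frac{m_H}{m_G}-1-\log\frac{m_H}{m_G}\Big)dM\ \ge0 .
\end{align*}
By dominated convergence these are jointly continuous in their arguments. Also $K$ is convex, $\|D_G\|\le\bar R$ and $\int D_G\,dG=0$. The function $D_G$ is the gradient function of mixture likelihood theory \cite{Li}.

If $m=m_F$ with $F\in\cP$, then $K(G)$ is the Kullback--Leibler divergence $KL(m,m_G)$. If moreover no other element of $\cP$ has mixture $m$, then by compactness $K(F_n)\to0$ is equivalent to the weak convergence of $F_n$ to $F$.

We use two facts repeatedly. The first follows from the definitions:
\begin{equation}\label{breg}
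\int D_G\,dH=K(G)-K(H)+\Gamma(H,G).
\end{equation}
Second, $\Gamma(H,G)=0$ forces $D_G=D_H$. By compactness, for every $\gamma>0$ there is therefore a $C$ with
\begin{equation}\label{stab}
\|D_G-D_H\|\le\gamma+C\,\Gamma(H,G)\qquad\text{for all }G,H\in\cP .
\end{equation}

Let $f_n$ be the positive continuous version of $dF_n/dF_0$ produced by \eqref{pr}. The noise accumulated between times $k$ and $n$ is
\begin{equation}\label{noise}
e_{k,n}=\Big\|\log\frac{f_n}{f_k}-\sum_{i=k+1}^nw_iD_{F_{i-1}}\Big\| .
\end{equation}

The proofs in \cite{TMG,MT,GR} write $K(F_n)$ as a decreasing sequence plus convergent noise series. For an ergodic process this is not available, since $\sum_iw_i(h(X_i)-Mh)$ can diverge even for bounded $h$ \cite{KP}. One can only hope that $e_{k,n}$ is small compared with $1+t_n-t_k$. The ODE method \cite{KC,Be} accepts such noise, but its usual criterion asks that the values of the Lyapunov function at rest points form a set with empty interior. Here every point mass is a rest point, so the criterion fails when $\Theta$ is an interval. The danger is that $F_n$ creeps uphill along rest points.

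Our contributions are the following.
\begin{enumerate}
\item We show that such creeping requires a rigid family of rest points, which we call a ladder. We exclude ladders for scalar analytic kernels by a one-sided form of Sard's theorem, and by separate arguments in the other cases. This gives consistency under ergodicity.
\item We show that the averaged iterates are consistent under ergodicity, B1 and B2 alone.
\item We show that creeping does occur for some continuous kernel. We also determine exactly which weights give almost sure convergence for all ergodic processes in the setting of our main theorem.
\end{enumerate}

\section{Main results}

Any one of the following conditions on the model will suffice.
\begin{itemize}
\item[C1.] $\Theta$ or $\chi$ is finite.
\item[C2.] $d=1$. There are an open interval $J\supset\Theta$ and an open set $U\subset\mathbb C$ containing $J$ such that $p(x|\cdot)$ extends, measurably in $x$, to a holomorphic function on $U$ that is positive on $J$. The ratio $R_U(x)=\sup_U|p(x|\cdot)|/\inf_Jp(x|\cdot)$ has finite moments of all orders under $M$.
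\item[C3.] $p(\cdot|\theta)$ is the $N_d(\theta,\Sigma)$ density for a fixed nonsingular $\Sigma$, and $m=m_F$ for some $F\in\cP$ with finite support.
\end{itemize}
In C3 the support of $F$ is unknown, and $F_0$ may be continuous. Likewise, any one of the following conditions on the observations will suffice.
\begin{itemize}
\item[A1.] $\{X_i\}$ is stationary and ergodic, and $\sup_nnw_n<\infty$.
\item[A2.] $\{X_i\}$ is stationary and ergodic, and $\sup_nw_n/w_{2n}<\infty$.
\item[A3.] For each measurable $h$ with $|h|\le R$, the averages given by $A_0=0$ and $A_n=(1-w_n)A_{n-1}+w_nh(X_n)$ converge to $Mh$ almost surely.
\end{itemize}
Condition A1 covers $w_n=1/(n+1)$, and A2 covers $w_n=(n+1)^{-\alpha}$ for all $\alpha\in(0,1]$. Condition A3 does not require stationarity. It is a standard type of noise condition in stochastic approximation \cite{KC,WCK}.

Probability enters the proof only through the quantity
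\[
\eps_n=\max_{0\le k<n}\frac{e_{k,n}+\bar Rw_{k+1}}{1+t_n-t_k}.
\]

\begin{proposition}\label{p:noise}
Under {\rm A1} or {\rm A3}, $\eps_n\to0$ almost surely. Under {\rm A2}, $\eps_n\to0$ in probability. For every stationary ergodic process, $e_{0,n}/t_n\to0$ almost surely.
\end{proposition}
\begin{proof} See Appendix \ref{a:noise}. \end{proof}

Call a family $(H_c)_{0<c<\eta}$ in $\cP$, where $\eta>0$, a \emph{ladder} if
\begin{equation}\label{ladder}
K(H_c)=c\qquad\text{and}\qquad D_{H_c}\ge0\ \text{ on }\supp H_{c'}\qquad\text{for all }0<c\le c'<\eta .
\end{equation}
Since $\int D_{H_c}\,dH_c=0$, taking $c'=c$ shows that
\begin{equation}\label{rest}
D_{H_c}=0\quad\text{on }\supp H_c .
\end{equation}
The second requirement in \eqref{ladder} can be written as $\Psi(H_c,H_{c'})=0$, where
\[
\Psi(G,H)=\int\max(-D_G,0)\,dH
\]
is continuous on $\cP\times\cP$.

\begin{proposition}\label{p:ladder}
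Under any one of {\rm C1--C3}, there is no ladder.
\end{proposition}
\begin{proof} See Appendix \ref{a:ladder}. \end{proof}

\begin{thm}\label{t:main}
Assume {\rm B1}, {\rm B2} and one of {\rm C1--C3}. Then $K(F_n)\to0$ almost surely under {\rm A1} or {\rm A3}, and in probability under {\rm A2}. In particular, if $m=m_F$ for a unique $F\in\cP$, then $F_n$ converges weakly to $F$ in the same sense.
\end{thm}

The second step of the proof compares the iterates with an earlier iterate. This device is due to Zhang \cite{Zh} and Shamir and Zhang \cite{SZ}. On its own it loses a logarithmic factor, which cannot be avoided for general convex problems \cite{HLPR} and which ergodicity cannot absorb. We use it instead to locate the steps of a ladder.

\begin{proof}
We prove a deterministic statement: if a data sequence has a subsequence of times $n$ along which $\eps_n\to0$ and $K(F_n)\ge3\eta>0$, then a ladder exists. The theorem then follows from Propositions \ref{p:noise} and \ref{p:ladder}. For A2, note that every subsequence has a further subsequence along which $\eps_n\to0$ almost surely. All limits below are taken along the given subsequence.

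Run time backwards from $n$. Put $G_0=F_n$, and $G_s=F_k$ for $t_n-t_{k+1}<s\le t_n-t_k$. Let $g_s$ be the corresponding density $f_k$. By the definition of $\eps_n$,
\begin{equation}\label{flow}
\Big\|\log\frac{g_0}{g_s}-\int_0^sD_{G_u}\,du\Big\|\le2\eps_n(1+s),\qquad 0\le s\le t_n .
\end{equation}
Let $S(s)=s^{-1}\int_0^sK(G_u)\,du$.

\step{The two ends of $S$.}
By \eqref{flow},
\[
|K(G_s)-K(G_0)|\le\|\log(g_0/g_s)\|\le\bar Rs+2\eps_n(1+s).
\]
So with $s_*=\eta/\bar R$ we have $S(s_*)>\eta$ for large $n$.

For the other end, fix $\gamma>0$. Since $F_0$ has full support, measures with a bounded $F_0$-density are dense in $\cP$. Choose $H$ with $K(H)\le\gamma$ and $dH/dF_0\le L$ for some $L<\infty$. Jensen's inequality gives $\int\log f_n\,dH\le\log L$. Hence, by \eqref{breg} and \eqref{noise},
\begin{equation}\label{regret}
\frac1{t_n}\sum_{i=1}^nw_iK(F_{i-1})\le\gamma+\frac{\log L+e_{0,n}}{t_n}.
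\end{equation}
The left side is $S(t_n)$. Thus $S(t_n)\to0$.

\step{Level crossings.}
Integrate the function inside the norm in \eqref{flow} against $G_s$. Using $\int\log(g_0/g_s)\,dG_s\le0$ and \eqref{breg}, we get for $s\ge s_*$
\begin{equation}\label{key}
S(s)-K(G_s)+\frac1s\int_0^s\Gamma(G_s,G_u)\,du\le\eps_n',\qquad \eps_n'=2\eps_n(1+1/s_*)\to0 .
\end{equation}
For $c\in(0,\eta)$ and large $n$, let $s_c$ be the first $s\ge s_*$ with $S(s)=c$. The integral $\int_0^s(K(G_u)-c)\,du$ is positive on $[s_*,s_c)$ and vanishes at $s_c$. Moreover $G_u=G_{s_c}$ for $u$ slightly below $s_c$. Hence $K(G_{s_c})\le c$, and \eqref{key} gives
\begin{equation}\label{cross}
K(G_{s_c})\to c,\qquad\frac1{s_c}\int_0^{s_c}\Gamma(G_{s_c},G_u)\,du\to0 .
\end{equation}
Except at finitely many points of $[s_*,t_n]$ we have $sS'(s)=K(G_s)-S(s)\ge-\eps_n'$. For $c<c'<\eta$ it follows that $c'-c\le\eps_n'\log(s_c/s_{c'})$. Therefore
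\begin{equation}\label{sep}
s_{c'}/s_c\to0\qquad\text{and}\qquad s_c\to\infty .
\end{equation}

\step{Comparing two levels.}
Let $c<c'<\eta$. By \eqref{stab} and \eqref{cross},
\[
\frac1{s_c}\int_0^{s_c}\|D_{G_u}-D_{G_{s_c}}\|\,du\to0 .
\]
Apply \eqref{flow} at $s_c$ and at $s_{c'}$, subtract, and use \eqref{sep}. This gives
\[
\Big\|\frac1{s_c}\log\frac{g_{s_{c'}}}{g_{s_c}}-D_{G_{s_c}}\Big\|\to0 .
\]
For each $\gamma>0$ and large $n$, the set $\{D_{G_{s_c}}<-\gamma\}$ therefore has $G_{s_{c'}}$-measure at most $e^{-\gamma s_c/2}$. Hence $\Psi(G_{s_c},G_{s_{c'}})\to0$.

\step{Passing to the limit.}
Fix a free ultrafilter on the subsequence, and let $H^\circ_c$ be the limit of $G_{s_c}$ along it. By continuity, $K(H_c^\circ)=c$, and $\Psi(H_c^\circ,H_{c'}^\circ)=0$ for $c<c'$.

It remains to include the case $c=c'$. For each $c$ choose a strictly decreasing sequence $c_i\to c$ along which $H^\circ_{c_i}$ converges, and call the limit $H_c$. Then $K(H_c)=c$. If $c\le c'$ and $j$ is fixed, then $c_i<c'_j$ for large $i$, so $\Psi(H^\circ_{c_i},H^\circ_{c'_j})=0$. Letting $i\to\infty$ and then $j\to\infty$ gives $\Psi(H_c,H_{c'})=0$. So $(H_c)$ is a ladder.
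\end{proof}

\begin{rmrk}
Conditions C1--C3 are used only to exclude ladders, so the theorem holds for every pair $(p,M)$ satisfying B2 that has none. We do not assume $KL(F,F_0)<\infty$.
\end{rmrk}

Inequality \eqref{regret} is a regret bound of a familiar kind; compare \cite{TMG,OLL}. It gives a result for every kernel if the iterates are averaged, which can also be done recursively.

\begin{thm}\label{t:avg}
Assume {\rm B1} and {\rm B2}, and let $\{X_i\}$ be stationary and ergodic. Then the average $\bar F_n=t_n^{-1}\sum_{i=1}^nw_iF_{i-1}$ satisfies $K(\bar F_n)\to0$ almost surely.
\end{thm}
\begin{proof}
Inequality \eqref{regret} holds for every data sequence and every $n$. Combine it with the convexity of $K$ and the last assertion of Proposition \ref{p:noise}.
\end{proof}

\subsection{Misspecification}

Under C1 or C2, Theorem \ref{t:main} does not require $m$ to be a mixture over $\Theta$. If $KL(m,m_{F_0})<\infty$, then
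\[
K(G)=KL(m,m_G)-\min_{H\in\cP}KL(m,m_H).
\]
So the divergence of the PR fit tends to its smallest possible value. If the minimizer is unique, $F_n$ converges weakly to it. This is the conclusion of Theorem 3.3 of \cite{GR}, obtained here for these kernels under ergodicity.

\subsection{Processes with summable covariances}

Suppose that $\sum_nw_n^2\log^2n<\infty$ and that, for every $h$ with $|h|\le R$,
\begin{equation}\label{cov}
\sum_{n\ge0}\sup_i\big|\operatorname{Cov}(h(X_i),h(X_{i+n}))\big|<\infty .
\end{equation}
Then A3 holds. Indeed, $z_i=h(X_i)-Mh$ satisfies $E(\sum c_iz_i)^2\le C\sum c_i^2$ for all finite real sequences $(c_i)$. For any such system, $\sum c_iz_i$ converges almost surely whenever $\sum c_i^2\log^2i<\infty$; this is the Rademacher--Menshov theorem in the form of \cite{KSZ}. Hence $\sum w_iz_i$ converges. With $\pi_n=\prod_{i\le n}(1-w_i)\downarrow0$, Kronecker's lemma gives
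\[
A_n-(1-\pi_n)Mh=\pi_n\sum_{i\le n}w_iz_i/\pi_i\to0 .
\]

The kernel assumptions of \cite{GR} imply $MR^2<\infty$, by the proof of their Proposition 1 and their condition B3. By the Cauchy--Schwarz inequality, \eqref{geo} then bounds the covariance at lag $n\ge1$ by $c_0\rho^nMh^2$. Their weights are of order $n^{-\alpha}$ with $\alpha>1/2$. So Theorem \ref{t:main} contains their Theorem 3.1, and their condition on products of likelihood ratios is not needed.

\subsection{Examples}

\noindent{\it Example 1. Kernels.} Take $U$ bounded. For the univariate normal location kernel, $R_U(x)\le Ce^{C|x|}$. The same bound holds for the Poisson kernel if $\Theta\subset(0,\infty)$ and $J$ is bounded away from zero. In both cases B2 and C2 hold when $F_0$ has full support and $m$ is a mixture over any compact set. For the Cauchy and Student location kernels, $R_U$ is bounded if $U$ is thin enough, so $M$ may be arbitrary. Multinomial and latent class kernels with positive cell probabilities satisfy C1 in any dimension.

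\medskip\noindent{\it Example 2. Long memory.} Let $X_i=\theta_i+Z_i$. Here $\{\theta_i\}$ is stationary and ergodic with marginal $F$ on a compact set $\Theta\subset\R$, and $\{Z_i\}$ is an independent stationary standard Gaussian sequence whose correlations tend to zero, however slowly. Then $\{Z_i\}$ is mixing in the sense of ergodic theory, so $\{X_i\}$ is ergodic. With $w_n=1/(n+1)$ we get $F_n\to F$ almost surely. This includes fractional Gaussian noise and the autoregressive errors in Examples 2 and 3 of \cite{GR}.

\medskip\noindent{\it Example 3. No decay of dependence.} Let $M$ be one of the univariate mixtures in Example 1, with quantile function $Q$. Let $X_i=Q(\xi+i\alpha\bmod1)$, where $\xi$ is uniform on $[0,1]$ and $\alpha$ is irrational. The dependence between $X_i$ and $X_{i+n}$ does not tend to zero, but Theorem \ref{t:main} applies.

\section{Counterexamples}

Conditions C1--C3 cannot simply be deleted from Theorem \ref{t:main}, even for a scalar parameter and bounded likelihood ratios.

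\begin{thm}\label{t:kernel}
Let $w_n=1/(n+1)$ and $\Theta=[0,1]$. There is a kernel, continuous in $\theta$ and with $1/4\le p\le9/4$, that has the following properties.
\begin{enumerate}
\item[(a)] The point mass $\delta_0$ is the only $F\in\cP$ with $m_F=p(\cdot|0)$.
\item[(b)] For every $F_0$ with full support there is a stationary ergodic process with marginal density $p(\cdot|0)$ such that, along a deterministic subsequence, $F_n\to\delta_1$ weakly almost surely.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix \ref{a:kernel}. \end{proof}

In this example $F_n$ is inconsistent even in probability, while $\bar F_n$ is strongly consistent by Theorem \ref{t:avg}. The next result shows that the restriction on the weights in A1 is exact.

\begin{thm}\label{t:weights}
Assume {\rm B1} and $\sup_nnw_n=\infty$. Let $p(\cdot|\theta)$ be the Bernoulli kernel and let $F$ be uniform on $\Theta=\{1/3,2/3\}$. There is a stationary ergodic process with marginal $m_F$ for which, almost surely, $F_n$ does not converge to $F$.
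\end{thm}
\begin{proof} See Appendix \ref{a:weights}. \end{proof}

\section{Discussion}

Under C1--C3, PR is consistent whenever ordinary running averages with the same weights are consistent. With harmonic weights it therefore needs no more from the data than the sample mean does. Theorem \ref{t:kernel} shows that this depends on the kernel. For kernels outside C1--C3 our positive result concerns only the averaged iterates, and it does not replace Theorem 3.2 of \cite{GR} for the last iterate. We claim no rate of convergence.

Two cases remain open. One is the multivariate normal kernel with an arbitrary mixing distribution. The other is that of scalar kernels which are smooth but not analytic. In both, a rest point can have infinitely many support points, and our argument against ladders does not apply.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:noise}}\label{a:noise}

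For a real sequence $z=(z_i)$ and $0\le k<n$, define the seminorm
\[
|z|_{k,n}=\sup\Big\{\Big|\sum_{i=k+1}^nw_i\varphi_iz_i\Big|:\ |\varphi_i|\le1,\ |\varphi_{i+1}-\varphi_i|\le w_i\ \text{ for all }i\Big\}.
\]
Suppose $a_i=(1-w_i)a_{i-1}+w_iz_i$. Then $w_iz_i=a_i-a_{i-1}+w_ia_{i-1}$, and summation by parts gives
\begin{equation}\label{abel}
|z|_{k,n}\le|a_k|+|a_n|+\sum_{i=k+1}^nw_i(|a_{i-1}|+|a_i|).
\end{equation}

The next lemma is deterministic. Like \eqref{breg} and \eqref{stab}, it holds for any probability measure $M$ with $MR<\infty$, whether or not $M$ is the law of the data.

\begin{lemma}\label{l:det}
For every $\gamma>0$ there are a constant $C$ and a finite set $\mathcal H$ of measurable functions $0\le h\le R$ such that, for every data sequence and all $k<n$,
\[
e_{k,n}\le\gamma(t_n-t_k)+C\sum_{i=k+1}^nw_i^2+C\sum_{h\in\mathcal H}|h(X)-Mh|_{k,n}.
\]
\end{lemma}

\begin{proof}
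Give $\cP$ the bounded Lipschitz metric, in which $F_i$ and $F_{i-1}$ are at distance at most $2w_i$. For each $x$ the function $r(x;G,\theta)=p(x|\theta)/m_G(x)$ is continuous on the compact space $\cP\times\Theta$, with values in $(0,R(x)]$. Let $\omega(x)\le R(x)$ be its modulus of continuity at distance $\delta$. By dominated convergence we can fix $\delta$ so that $M\omega\le\gamma/3$.

Take a finite Lipschitz partition of unity $(\phi_j)$ subordinate to balls of radius $\delta$. Let $h_j(x)$ be the value of $r(x;\cdot)$ at the centre of the $j$th ball. Then $|r-\sum_j\phi_jh_j|\le\omega$, and hence
\[
\Big|r(x;G,\theta)-1-D_G(\theta)-\sum_j\phi_j(G,\theta)(h_j(x)-Mh_j)\Big|\le\omega(x)+M\omega .
\]
After division by a constant, the sequences $i\mapsto\phi_j(F_{i-1},\theta)$ are admissible in the definition of $|\cdot|_{k,n}$. Put $y_i=w_i(r(X_i;F_{i-1},\theta)-1)$. Uniformly in $\theta$,
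\[
\Big|\sum_{i=k+1}^n\big(y_i-w_iD_{F_{i-1}}(\theta)\big)\Big|\le C\sum_j|h_j(X)-Mh_j|_{k,n}+|\omega(X)-M\omega|_{k,n}+\frac{2\gamma}3(t_n-t_k).
\]

Now $\log(f_i/f_{i-1})=\log(1+y_i)$ and $y_i\ge-w_i\ge-w_1$. For $y\ge-w_1$ we have $0\le y-\log(1+y)\le Cy^2$, and for $y\ge0$ this difference is also at most $y$. Choose $L\ge1$ so that $h_0=R\,1\{R>L\}$ has $Mh_0\le\gamma/3$. Then
\[
0\le y_i-\log(1+y_i)\le CL^2w_i^2+w_ih_0(X_i).
\]
Summing over $i$ proves the lemma, with $\mathcal H$ consisting of $\omega$, $h_0$ and the $h_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:noise}]
Since $t_n\to\infty$, every real sequence $b_k\to0$ satisfies
\begin{equation}\label{toe}
\max_{0\le k<n}\frac{|b_k|+\sum_{i=k+1}^nw_i|b_i|}{1+t_n-t_k}\to0 .
\end{equation}
Fix $h$ with $0\le h\le R$ and put $z_i=h(X_i)-Mh$. By Lemma \ref{l:det} and \eqref{toe}, for the first two assertions it suffices to show that
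\[
\Delta_n(z)=\max_{0\le k<n}\frac{|z|_{k,n}}{1+t_n-t_k}
\]
tends to zero in the stated sense. Under A3 this follows from \eqref{abel} with $a_i=A_i-Mh$.

Now let $\{X_i\}$ be stationary and ergodic. We use two standard facts \cite{Kr}. First, coboundaries of bounded functions are dense among integrable functions of mean zero. So for any $\gamma>0$ we can write $z_i=Y_i-Y_{i-1}+V_i$, where $\{Y_i\}$ is bounded, $\{V_i\}$ is stationary and $E|V_1|\le\gamma^2$. Second, by the maximal ergodic inequality applied forwards and backwards in time, each of
\[
V^*=\sup_{l\ge1}\frac1l\sum_{i=1}^l|V_i|,\qquad V_n^*=\max_{0\le k<n}\frac1{n-k}\sum_{i=k+1}^n|V_i|
\]
exceeds $\gamma$ with probability at most $\gamma$.

Summation by parts and the monotonicity of the weights give
\begin{align}
|z-V|_{k,n}&\le\sup_i|Y_i|\,\Big(2w_{k+1}+\sum_{i=k+1}^nw_i^2\Big),\nonumber\\
|V|_{k,n}&\le\sum_{i=k+1}^nw_i|V_i|\le V^*\,(kw_{k+1}+t_n-t_k).\label{vmax}
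\end{align}
The first bound and \eqref{toe} show that $\Delta_n(z-V)\to0$. In the rest of the proof $C$ depends only on the weights.

Under A1, \eqref{vmax} gives $\limsup_n\Delta_n(z)\le CV^*$. Since $\gamma$ is arbitrary, this upper limit is zero almost surely. The same argument with $k=0$ needs only B1 and gives $|z|_{0,n}/t_n\to0$ almost surely. With Lemma \ref{l:det}, this proves the last assertion.

Under A2, if $1\le k\le n/2$, then $kw_{k+1}\le Ckw_{2k}\le C(t_n-t_k)$ and we use \eqref{vmax}. If $k>n/2$, then $w_{k+1}\le Cw_n$, so
\[
|V|_{k,n}\le Cw_n(n-k)V_n^*\le C(t_n-t_k)V_n^* .
\]
Hence $\Delta_n(z)\le o(1)+C(V^*+V_n^*)$, which gives convergence in probability.
\end{proof}

\subsection{Proof of Proposition \ref{p:ladder}}\label{a:ladder}

When $Z$ consists of critical points, the next lemma is the Morse--Sard theorem for smooth real functions \cite{Mo}. The reduction to flat points in its proof is taken from the classical argument.

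\begin{lemma}\label{l:sard}
Let $\Lambda$ be a $C^\infty$ function on an open set $\Omega\subset\R^q$, and let $Z\subset\Omega$. Suppose that
\begin{equation}\label{sign}
\partial_j\Lambda(z)\,(z_j'-z_j)\le0,\qquad j=1,\dots,q,
\end{equation}
whenever $z,z'\in Z$ and $\Lambda(z)<\Lambda(z')$. Then $\Lambda(Z)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Call a subset of $Z$ negligible if its image under $\Lambda$ is null, and suppose that $Z$ is not negligible. Countable unions of negligible sets are negligible. So from any countable cover we can pass to a piece that is not negligible, and we keep the name $Z$ for it.

Choose a smooth submanifold $V\subset\Omega$ of least dimension $\ell$ that meets $Z$ in a non-negligible set, and replace $Z$ by $Z\cap V$. Clearly $\ell\ge1$. We may assume that $I=\{j:\partial_j\Lambda(z)\ne0\}$ is the same for all $z\in Z$. We may also assume that there is a fixed $I_0\subset I$ such that, at every point of $Z$, the forms $dz_j|_V$ with $j\in I_0$ are a basis for the span of those with $j\in I$.

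After localizing, $V$ lies in a closed ball contained in $\Omega$, and it has coordinates $(a,b)$ ranging over a bounded box, where $a=(z_j)_{j\in I_0}$. Either $a$ or $b$ may be absent. We may assume that each derivative of the parametrization is bounded, and that $|\partial_j\Lambda|\ge\kappa>0$ on $V$ for $j\in I$.

At points of $Z$ we have $\partial_bz_j=0$ for $j\in I$, and hence also $\partial_b\Lambda=0$. Call a function flat at a point if it vanishes there with all its derivatives. The non-flat zeros of a smooth function $u$ on $V$ are covered by the countably many hypersurfaces $\{\partial^\beta u=0,\ \nabla\partial^\beta u\ne0\}$ of $V$. By the minimality of $\ell$, these meet $Z$ in a negligible set. So we may assume that all components of $\partial_b\Lambda$ and of $\partial_bz_j$, $j\in I$, are flat at every point of $Z$.

Let $z,z'\in Z$ have coordinates $(a,b)$ and $(a',b')$ at distance $r$, with $\Lambda(z)<\Lambda(z')$. Let $z''\in V$ have coordinates $(a',b)$. By flatness at $z$, the differences $\Lambda(z')-\Lambda(z'')$ and $z'_j-z''_j$, $j\in I$, are $O(r^{\ell+1})$, uniformly in $z$ and $z'$. Since $|z''-z|\le C|a'-a|$, Taylor's formula in $\R^q$ and \eqref{sign} give
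\begin{align*}
\Lambda(z')-\Lambda(z)&\le\sum_{j\in I}\partial_j\Lambda(z)(z_j'-z_j)+C|a'-a|^2+Cr^{\ell+1}\\
&\le-\kappa|a'-a|+C|a'-a|^2+Cr^{\ell+1}.
\end{align*}
For $r\le\kappa/C$ the right side is at most $Cr^{\ell+1}$. Covering the box by $O(r^{-\ell})$ cubes of diameter $r$ shows that $\Lambda(Z)$ has outer measure $O(r)$. Letting $r\to0$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ladder}]
Suppose that $(H_c)_{0<c<\eta}$ is a ladder. Choose $c_j\downarrow0$ such that $H_{c_j}$ converges, say to $G_*$. Then $K(G_*)=0$.

\step{Finite $\Theta$.}
There are $c<c'$ such that $H_c$ and $H_{c'}$ have the same support. By \eqref{rest} and \eqref{breg}, $0=\int D_{H_{c'}}\,dH_c\ge c'-c$, which is false.

\step{Condition {\rm C2}.}
Each $D_{H_c}$ extends holomorphically to $U$. It is not identically zero on $J$, because $\int D_{H_c}\,dG_*\ge c$. So it has finitely many zeros in $\Theta$. By \eqref{rest}, $H_c=\sum_{i=1}^Nv_i\delta_{\theta_i}$ with $v_i>0$ and $\theta_1<\dots<\theta_N$, where $N$ depends on $c$. Put $z_c=(v_1,\dots,v_N,\theta_1,\dots,\theta_N)$.

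For $z\in\Omega_N=(0,\infty)^N\times J^N$ let $m_z=\sum_iv_ip(\cdot|\theta_i)$, and define
\[
\Lambda_N(z)=\sum_iv_i-1-\int\log\frac{m_z}{m_{G_*}}\,dM,\qquad D_z(\theta)=\int\frac{p(x|\theta)}{m_z(x)}\,M(dx)-1 .
\]
By Cauchy's estimates, each derivative of the integrands is bounded, locally uniformly in $(z,\theta)$, by a constant times a power of $R_U$. So both functions are $C^\infty$, and
\[
\Lambda_N(z_c)=c,\qquad\frac{\partial\Lambda_N}{\partial v_i}=-D_z(\theta_i),\qquad\frac{\partial\Lambda_N}{\partial\theta_i}=-v_iD_z'(\theta_i).
\]
By \eqref{rest}, the derivatives in $v_i$ vanish at $z_c$.

For $I\subset\{1,\dots,N\}$ let $Z_{N,I}$ be the set of points $z_c\in\Omega_N$ at which $\{i:D_{z_c}'(\theta_i)\ne0\}=I$. Each point of $Z_{N,I}$ lies in an open box $O\subset\Omega_N$ such that $D_z'(\theta)\ne0$ whenever $z\in O$, $i\in I$, and $\theta$ lies in the $\theta_i$-side of $O$.

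Take $z_c,z_{c'}\in O\cap Z_{N,I}$ with $c<c'$, and denote their atoms by $\theta_i$ and $\theta_i'$. By \eqref{ladder} and \eqref{rest},
\[
D_{z_c}(\theta_i)=0\le D_{z_c}(\theta_i').
\]
For $i\in I$ the function $D_{z_c}$ is strictly monotone between these two points, so $D_{z_c}'(\theta_i)(\theta_i'-\theta_i)\ge0$. All other partial derivatives of $\Lambda_N$ vanish at $z_c$. Thus \eqref{sign} holds, and $\Lambda_N(O\cap Z_{N,I})$ is null by Lemma \ref{l:sard}. Countably many such images cover $(0,\eta)$, a contradiction.

\step{Finite $\chi$, and condition {\rm C3}.}
Put $y_j=m_{H_{c_j}}/m_{G_*}-1$, so that $y_j\to0$ pointwise. By continuity $\Psi(G_*,H_{c_j})=0$, whence $My_j=\int D_{G_*}\,dH_{c_j}\ge0$. On the other hand, $-My_j$ is the derivative of $K$ at its minimizer $G_*$ in the direction of $H_{c_j}$, so it is also nonnegative. Thus $My_j=0$. For $i<j$, \eqref{ladder} now gives
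\begin{equation}\label{obtuse}
0\le\int D_{H_{c_j}}\,dH_{c_i}=\int\frac{y_i-y_j}{1+y_j}\,dM=-\int\frac{(y_i-y_j)\,y_j}{1+y_j}\,dM .
\end{equation}

In both cases $R$ has all moments. We claim that, along a subsequence, there are $\rho_j>0$ such that $y_j/\rho_j\to u$ $M$-almost everywhere, $Mu^2>0$, and $\sup_j|y_j|/\rho_j$ has all moments. Granting this, divide \eqref{obtuse} by $\rho_j$ and let $j\to\infty$. Since $|y_j|\le R$ and $(1+y_j)^{-1}\le R$, dominated convergence gives $M(y_iu)\le0$. Dividing by $\rho_i$ and letting $i\to\infty$ gives $Mu^2\le0$, a contradiction.

For finite $\chi$ the claim holds with $\rho_j^2=My_j^2$, by compactness of the unit sphere of $L^2(M)$.

Under C3 we have $G_*=F$, since normal location mixtures are identifiable. We argue by Hermite interpolation and moments; related local comparisons of mixtures appear in \cite{GvH,WY}. Let $\vartheta_1,\dots,\vartheta_k$ be the atoms of $F$, and put
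\[
Q(\theta)=\prod_{l=1}^k|\theta-\vartheta_l|^2,\qquad\rho_j=\max_{|\beta|\le2k}\Big|\int\theta^\beta\,d(H_{c_j}-F)\Big| .
\]
Let $\Theta'$ be a closed ball with $\Theta$ in its interior, and let $\psi\in C^2(\Theta')$. There are affine functions $\alpha_l$, with coefficients bounded by $C\|\psi\|_{C^2}$, such that the polynomial
\[
q(\theta)=\sum_l\alpha_l(\theta)\prod_{l'\ne l}|\theta-\vartheta_{l'}|^2
\]
agrees with $\psi$ to first order at every atom. Then $|\psi-q|\le C\|\psi\|_{C^2}Q$ on $\Theta$. Both $q$ and $Q$ have degree at most $2k$, and $\int Q\,dF=0$. Therefore
\[
\Big|\int\psi\,d(H_{c_j}-F)\Big|\le C\|\psi\|_{C^2}\,\rho_j .
\]
In particular $\rho_j>0$, and the functionals $(H_{c_j}-F)/\rho_j$ are uniformly bounded on the separable space $C^2(\Theta')$. A subsequence converges weak-$*$ to a functional $\mathcal L$, with $|\mathcal L\theta^\beta|=1$ for some $\beta$.

Taking $\psi=p(x|\cdot)$ gives $|y_j(x)|/\rho_j\le Ce^{C|x|}$ and $y_j(x)/\rho_j\to u(x)=\mathcal Lp(x|\cdot)/m(x)$. The numerator of $u$ is the convolution of a normal density with a nonzero compactly supported distribution. It is continuous, and it is not identically zero because its Fourier transform is not. Hence $Mu^2>0$, which proves the claim.
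\end{proof}

\subsection{Proof of Theorem \ref{t:kernel}}\label{a:kernel}

\begin{proof}
The kernel is built from a martingale in $\theta$, so that under the true law points to the right of the current estimate need not lose mass. Small and slowly varying signs then remove the leading point, one step at a time.

\step{The kernel.}
Let $W$ be a Brownian motion, let $\tau$ be the first time that $|W|=1/2$, and put $P_s=1+W_{s\wedge\tau}\in[1/2,3/2]$. For $s\le s'$,
\begin{equation}\label{mart}
E\frac{P_{s'}}{P_s}=1,\qquad E\frac{P_s}{P_{s'}}=1+E\frac{(P_{s'}-P_s)^2}{P_sP_{s'}}\le1+4(s'-s).
\end{equation}
Let $\kappa$ be the Cantor function. The $2^{j-1}$ open intervals removed at step $j$ in the construction of the Cantor set are the gaps of generation $j$. From left to right, $\kappa$ takes the values $(2k-1)2^{-j}$ on them. We use only the generations $j\ge5$. For a gap $I$ of generation $j$, let $\beta_I=2^{4-j}\le1/2$. Let $\psi_I$ be one full period of a unit sine wave on $I$, and zero elsewhere.

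An observation is $x=(W,\zeta)$, where $\zeta=(\zeta_I)$ is a family of signs. Under $\nu$ the signs are fair, independent, and independent of $W$. Define
\[
p(x|\theta)=P_{\kappa(\theta)}\Big(1+\sum_I\beta_I\zeta_I\psi_I(\theta)\Big).
\]
This is a $\nu$-density, continuous in $\theta$, with values in $[1/4,9/4]$, and $p(x|0)=1$. If $m_G=1$ almost everywhere, then
\[
0=\int m_G\,(P_1-1)\,d\nu=\int E(\kappa(\theta)\wedge\tau)\,G(d\theta),
\]
so $G=\delta_0$. This proves (a).

\step{The process.}
Let $X_i=(W(i),\zeta(i))$, where the $W(i)$ are independent Brownian motions. For each gap $I$, let $\{\zeta_I(i)\}$ be a stationary chain that is replaced by a fresh fair sign with probability $q_I>0$ at each step. All these sequences are independent. Each is mixing in the sense of ergodic theory, so $\{X_i\}$ is stationary and ergodic, with marginal $\nu$. Write $\sigma=\zeta(0)$.

We choose the $q_I$ one generation at a time. Suppose this has been done for the generations before $j$. Let $I_1<\dots<I_N$ be the gaps of generation $j$ and let $\beta=2^{4-j}$. Condition on $\sigma$, and let $\theta_k\in I_k$ be the point where $\sigma_{I_k}\psi_{I_k}=1$. Put $E_0=[0,1]$ and $E_k=I_k\cup\dots\cup I_N$ for $1\le k\le N$.

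Call the signs of the earlier generations and of $I_1,\dots,I_{k-1}$ \emph{free at stage $k$}. Let $M_k$ be the law under which $W$ and these signs are distributed as under $\nu$, while all other signs are fixed at their values in $\sigma$. A superscript $k$ on $D$, $\Gamma$ or $e$ means that $M_k$ replaces $M$. Note that $\|D^k_G\|\le8$.

Let $d_k=D^k_{\delta_{\theta_k}}$. By \eqref{mart}, we have $1+d_k\le1$ on $E_k$, with equality at $\theta_k,\dots,\theta_N$. For $k\ge2$ we have $1+d_k\le(1+\beta/2)/(1+\beta)$ on $I_{k-1}$. Off $E_1$ we have $1+d_1\le(1+\beta/4)(1+\beta/2)/(1+\beta)<1$. So there is a $\lambda>0$, independent of $\sigma$, such that
\begin{equation}\label{dk}
d_k(\theta_l)=0\ \text{ for }l\ge k,\qquad d_k\le0\ \text{ on }E_{k-1},\qquad d_k\le-\lambda\ \text{ on }E_{k-1}\setminus E_k .
\end{equation}

Fix $0=s_0<\dots<s_N=1$ with $16(1-s_k)\le\lambda(s_k-s_{k-1})$ for all $k\ge1$. For a large parameter $T$ put
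\[
n_0=0,\qquad n_k=\lfloor e^{Ts_k}\rfloor,\qquad q_{I_k}=\frac1{Tn_k}\qquad(1\le k\le N).
\]
Then $t_{n_k}=Ts_k+O(1)$. Stage $k$ consists of the times $n_{k-1}<i\le n_k$. During stage $k$, let $\tilde X_i$ be $X_i$ with every sign that is not free reset to its value in $\sigma$. The law of $\{\tilde X_i\}$ does not involve the $q_I$ of later generations. In the next two steps PR is run on $\{\tilde X_i\}$, and $o(T)$ is meant in probability, given $\sigma$, as $T\to\infty$.

\step{The noise in each stage.}
Fix $k$ and a bounded $h$. Put $z_i=h(\tilde X_i)-M_kh$ during stage $k$, and $z_i=0$ earlier. There are finitely many free signs. Let $q_*$ be the least of their replacement probabilities, with $q_*=1$ if there are none. For $k=1$ it does not depend on $T$. For $k\ge2$ and large $T$ it equals $1/(Tn_{k-1})$.

Once every free sign has been replaced, the observation has law $M_k$ and is independent of the past. So $|E(z_iz_{i+l}\mid\sigma)|\le C(1-q_*)^l$. The averages $a_i=(i+1)^{-1}\sum_{l\le i}z_l$ therefore satisfy
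\[
E(|a_i|\mid\sigma)\le C\min\{1,(q_*i)^{-1/2}\}.
\]
By \eqref{abel}, $E(|z|_{n_{k-1},n_k}\mid\sigma)=O(\log T)$. Lemma \ref{l:det} now gives
\begin{equation}\label{stagenoise}
e^k_{n_{k-1},n_k}=o(T),\qquad k=1,\dots,N .
\end{equation}

\step{The motion of the estimate.}
We prove by induction on $k$ that
\begin{equation}\label{track}
\big\|\log(f_{n_k}/f_{n_{k-1}})-T(s_k-s_{k-1})\,d_k\big\|=o(T).
\end{equation}
First note a consequence of \eqref{track} for the stages $1,\dots,l$. We always have $\log(f_i/f_{i-1})\le8w_i$. So, uniformly over $\theta\in E_{l-1}\setminus E_l$ and $n_l\le n\le n_N$, \eqref{dk} gives
\begin{equation}\label{kill}
\log f_n(\theta)\le-\lambda T(s_l-s_{l-1})+8T(1-s_l)+o(T)\le-\tfrac12\lambda T(s_l-s_{l-1})+o(T).
\end{equation}

Assume \eqref{track} for the stages before $k$. By \eqref{kill}, $F_n(E_{k-1})\to1$ uniformly over $n_{k-1}\le n\le n_N$. By \eqref{dk}, $\log f_{n_{k-1}}(\theta_k)=o(T)$.

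By \eqref{stagenoise}, $T^{-1}\log f_{n_k}$ is uniformly within $o(1)$ of a fixed equicontinuous family of functions. Since $\int f_{n_k}\,dF_0=1$ and $F_0$ charges every neighbourhood of $\theta_k$, it follows that $\log f_{n_k}(\theta_k)\le o(T)$. Using \eqref{stagenoise} again,
\[
\sum_{i=n_{k-1}+1}^{n_k}w_iD^k_{F_{i-1}}(\theta_k)\le o(T).
\]
Adding \eqref{breg} to the same identity with $G$ and $H$ exchanged, and using \eqref{dk}, we get
\[
D^k_G(\theta_k)\ge\Gamma^k(\delta_{\theta_k},G)-\int d_k\,dG\ge\Gamma^k(\delta_{\theta_k},G)-8\,G([0,1]\setminus E_{k-1}).
\]
Hence the sum of $w_i\Gamma^k(\delta_{\theta_k},F_{i-1})$ over stage $k$ is $o(T)$. By \eqref{stab}, so is the sum of $w_i\|D^k_{F_{i-1}}-d_k\|$. Together with \eqref{stagenoise}, this proves \eqref{track} for stage $k$.

Now \eqref{kill} holds for all $l\le N$. So $F_{n_N}(I_N)\to1$ in probability given $\sigma$, and hence also unconditionally.

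\step{Combining the generations.}
Write $n(j)=n_N$, and put $n(4)=1$. Fix $T$ so large that $n(j)>n(j-1)$, that $N/T\le2^{-j}/n(j-1)$, and that PR run on $\{\tilde X_i\}$ has $F_{n(j)}(I_N)\ge1-2^{-j}$ with probability at least $1-2^{-j}$. This completes the choice for generation $j$.

The probability that, for some $k$, the sign of $I_k$ is replaced by time $n_k$ is at most $N/T\le2^{-j}$. The $q_I$ of a later generation $j'$ sum to at most $2^{-j'}/n(j'-1)$. So the probability that any later sign is replaced by time $n(j)$ is at most $2^{-j}$. Outside these events, $X_i=\tilde X_i$ for all $1\le i\le n(j)$.

Thus PR run on $\{X_i\}$ has $F_{n(j)}(I_N)\ge1-2^{-j}$ with probability at least $1-3\cdot2^{-j}$. The rightmost gap $I_N$ of generation $j$ approaches the point $1$ as $j\to\infty$. The Borel--Cantelli lemma gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:weights}}\label{a:weights}

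\begin{proof}
Choose $n_j$ with $n_{j+1}\ge4n_j$ such that $\ell_j=\lceil1/w_{n_j}\rceil$ satisfies $\sum_j\ell_j/n_j<1/4$. Independently for each $i\in\mathbb Z$ and each $j$, mark the block $\{i+1,\dots,i+\ell_j\}$ with probability $1/n_j$. A given site is marked with probability less than $1/4$. By the ergodic theorem, almost surely there are unmarked sites arbitrarily far to the left.

Let the $Y_i$ be independent fair bits, independent of the marks. Put $X_i=Y_{i'}$, where $i'$ is the last unmarked site not after $i$. This is a stationary function of an i.i.d.\ sequence, so it is ergodic. Its marginal is $m_F$.

The events that a block of type $j$ is marked for some $i\in(n_j/4,n_j/2]$ are independent, with probabilities bounded away from zero. Almost surely infinitely many of them occur. Such a block ends before $n_j$, so its weights sum to at least one, and the observations are constant on it.

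Put $v_n=F_n(\{2/3\})$. By \eqref{pr},
\[
v_n-v_{n-1}=(2X_n-1)\,w_n\frac{v_{n-1}(1-v_{n-1})}{3\,m_{F_{n-1}}(X_n)},\qquad m_{F_{n-1}}\le\frac23 .
\]
If $v_n\to1/2$, then $v_n$ would change by at least $1/8-o(1)$ across each of these blocks, which is impossible.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Be} Bena\"im, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68.
\bibitem{DM} Dixit, V. and Martin, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465.
\bibitem{FF} Favaro, S. and Fortini, S. (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.
\bibitem{Fl} Flores, B. (2026). Newton's algorithm as a gradient flow: a geometric framework for recursive mixture estimation. arXiv:2604.13341.
\bibitem{GvH} Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. \emph{Trans. Amer. Math. Soc.} 366, 1047--1072.
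\bibitem{GT} Ghosh, J. K. and Tokdar, S. T. (2006). Convergence and consistency of Newton's algorithm for estimating mixing distribution. In \emph{Frontiers in Statistics}, 429--443. Imperial College Press.
\bibitem{GR} Guha, N. and Roy, A. (2020). Stochastic approximation algorithm for estimating mixing distribution for dependent observations. arXiv:2006.14734.
\bibitem{HLPR} Harvey, N. J. A., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. \emph{Conference on Learning Theory}.
\bibitem{KSZ} Kac, M., Salem, R. and Zygmund, A. (1948). A gap theorem. \emph{Trans. Amer. Math. Soc.} 63, 235--243.
\bibitem{KP} Kakutani, S. and Petersen, K. (1981). The speed of convergence in the ergodic theorem. \emph{Monatsh. Math.} 91, 11--18.
\bibitem{Kr} Krengel, U. (1985). \emph{Ergodic Theorems}. de Gruyter.
\bibitem{KC} Kushner, H. J. and Clark, D. S. (1978). \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer.
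\bibitem{LP} Laruelle, S. and Pag\`es, G. (2012). Stochastic approximation with averaging innovation applied to finance. \emph{Monte Carlo Methods Appl.} 18, 1--51.
\bibitem{Li} Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. IMS.
\bibitem{MT} Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. \emph{Electron. J. Stat.} 3, 1455--1472.
\bibitem{Mo} Morse, A. P. (1939). The behavior of a function on its critical set. \emph{Ann. of Math.} 40, 62--70.
\bibitem{N} Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. \emph{Sankhy\=a A} 64, 306--322.
\bibitem{NZ} Newton, M. A. and Zhang, Y. (1999). A recursive algorithm for nonparametric analysis with missing data. \emph{Biometrika} 86, 15--26.
\bibitem{OLL} Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{Algorithmic Learning Theory}. arXiv:1901.02230.
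\bibitem{RM} Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 400--407.
\bibitem{SZ} Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{International Conference on Machine Learning}.
\bibitem{TMG} Tokdar, S. T., Martin, R. and Ghosh, J. K. (2009). Consistency of a recursive estimate of mixing distributions. \emph{Ann. Statist.} 37, 2502--2522.
\bibitem{WCK} Wang, I-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. \emph{Adv. in Appl. Probab.} 28, 784--801.
\bibitem{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\bibitem{Zh} Zhang, T. (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. \emph{International Conference on Machine Learning}.
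\end{thebibliography}

\end{document}
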